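# Deciding When a Run-To-Completion Controller Can Keep Up: Bounded Reactions for Plants with Free Integer Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Run-to-completion (RTC) control lets a controller answer each burst of environment actions with any finite burst of its own. When the plant has unbounded data, this can yield controllers that no device is fast enough to run. We ask whether the length of the answer can be bounded in terms of the length of the stimulus. We study finite deterministic plants extended with *free* integer counters: each counter belongs to one side, which can always increment or decrement it. Goals are LTL formulas over the plant's actions and quantifier-free Presburger constraints, and the constraints are evaluated only when the controller completes. Meeting a given positive bound is undecidable. We prove that the existence of *some* bound is decidable and 2EXPTIME-complete, and that whenever any bound can be met, a linear one can. We prove the corresponding results for the question of whether every environment speed is matched by some constant reaction length.

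## I. Introduction

The synchronous hypothesis states that a reactive system finishes its response before the next stimulus arrives. Abd Alrahman, Braberman, D'Ippolito, Piterman and Uchitel [1] brought it into the control of discrete event systems through *run-to-completion* (RTC) control. The environment and the controller alternate finite bursts of actions, and the modeller need not say how long a burst may be.

The hypothesis must still be checked. A finite-state controller whose bursts always terminate has bursts of bounded length. With positions, stock levels or other unbounded quantities, this guarantee disappears. A correct controller may need arbitrarily many actions to answer a single event. Putting a numerical deadline into the model does not help, because two counters then make synthesis undecidable.

In this paper we show that one can decide whether *some* deadline works. Our plants consist of a finite deterministic transition system and integer counters that their owners can always increment and decrement. Goals are LTL formulas with linear inequalities and congruences, which may relate the counters of both sides and are evaluated when the controller completes. For these plants and goals we prove the following.

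1. If some controller answers every burst of length $k$ within $f(k)$ actions, for any function $f$, then some controller does so within $K(k+1)$ actions. The existence of such a controller is 2EXPTIME-complete, as is Boolean LTL synthesis.
2. If there is none, and the environment's counters are confined to size $n$, then the required factor $K$ grows at least as a fixed positive power of $n$.
3. It is also 2EXPTIME-complete to decide whether every bound on the environment's bursts admits a constant bound on the controller's bursts.

The difficulty is that counters can have many orders of magnitude. A single burst may be long relative to one counter and negligible relative to another, and many short bursts can slowly reverse the two. Our main tool is a finite game that captures these effects exactly.

Sect. II gives the background and Sect. III a motivating example. Sect. IV defines the problems, and Sect. V applies the definitions to the example. Sect. VI solves the problems, with the longer proofs in the Appendix. Sect. VII concludes and discusses related work.

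## II. Background

### A. Transition Systems and Goals

A *labelled transition system* (LTS) $E$ has finitely many states, an initial state, and actions partitioned into uncontrollable actions $U$ and controllable actions $C$. We call these actions *discrete*. Our LTSs are deterministic.

Let $x\in\mathbb Z^p$ and $y\in\mathbb Z^r$. An *atom* is a constraint $\ell(x,y)\ge j$ or $\ell(x,y)\equiv j \pmod{j'}$, where $\ell$ is a linear form with integer coefficients. Numbers are written in binary. We write $|\cdot|$ for the $1$-norm of a vector, the length of a word and the size of a set.

A *goal* $\varphi$ is an LTL formula, with the next operator, over discrete actions and atoms. It is interpreted on infinite words whose letters are discrete actions or sets of atoms of $\varphi$. An action holds at the letter equal to it, and an atom holds at the sets that contain it.

### B. Finite Games

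A sequence of priorities satisfies the *parity* condition if the largest priority seen infinitely often is even. A *Streett pair* requires that if one event occurs infinitely often, then so does another. We use three known facts.

- An LTL formula can be translated, in doubly exponential time, into a deterministic parity automaton with exponentially many priorities [2].
- In a finite turn-based game with $n$ vertices and a conjunction of $k$ Streett pairs as objective, one player has a finite-memory winning strategy [3]. The winner and the strategy are computable in time $(nk)^{O(k)}$ [4].
- Boolean LTL realizability is 2EXPTIME-complete [5].

## III. Motivating Example

A UAV at position $y$ carries supplies from a depot at position $0$ to a ground vehicle at position $x$. The road is unbounded, and one action moves either of them by one cell. There are no discrete actions. Consider three missions:

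$$\begin{aligned}
\varphi_1&=\Box\Diamond(y=0)\wedge\Box\Diamond(y=x),\\
\varphi_2&=\varphi_1\wedge\Box(x>20\rightarrow|2y-x|>10),\\
\varphi_3&=\varphi_1\wedge\Box\neg(x<3y<2x).
\end{aligned}$$

The second mission forbids the UAV to end its turn near the midpoint of a long route. The third forbids it to end its turn in the middle third.

Under RTC control, one controller achieves all three missions. It flies all the way to the vehicle in one turn and all the way back in the next. This requires unlimited speed, so RTC controllability does not tell us which missions can be flown.

## IV. Problem Statement

**Definition IV.1 (RTC Control with Free Counters).** An instance $\mathcal E$ consists of an LTS $E$, environment counters $x_1,\dots,x_p$, controller counters $y_1,\dots,y_r$, and a goal $\varphi$. All counters start at $0$. Each counter has an increment and a decrement action. These are always available to its owner and do not affect $E$.

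A play consists of infinitely many *rounds*. In each round the environment performs a finite word $\alpha$ of its actions, and the controller, which sees the whole history, answers with a finite word $\beta$ of its own. The discrete actions of $\alpha\beta$ must be executable in $E$. The round appends these discrete actions to the *trace*, followed by the set of atoms true after $\beta$. A *solution* is a controller all of whose traces satisfy $\varphi$.

Finiteness of bursts plays the role of the non-Zeno conditions of [1]. We allow empty bursts, since an obligation to perform a discrete action can be written in $\varphi$. Counter actions do not appear in the trace. By adding unused counters, we assume $p,r\ge1$.

**Definition IV.2 (Deadlines).** A *deadline* is a nondecreasing function $f:\mathbb N\to\mathbb N$. An *$f$-solution* is a solution with $|\beta|\le f(|\alpha|)$ in every round. It has *gain* $K\ge1$ if $f(k)=K(k+1)$.

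A solution *against speed $k$* need only handle environments with $|\alpha|\le k$ in every round. A solution *against range $n$* need only handle environments with $|x|\le n$ after every round.

**Definition IV.3 (Deadline Problems).** An instance is *deadline controllable* if it has an $f$-solution for some deadline $f$. It is *speed controllable* if, for every $k$, it has a solution with a constant deadline against speed $k$.

The first property implies the second. The converse fails for the goal "$y=x$ after the first round and $y=0$ after the second", because a long burst may be followed by an empty one.

## V. Example Revisited

Mission $\varphi_1$ has deadline $k+1$. When the vehicle moves $k$ cells, the UAV moves up to $k+1$ cells towards its current destination, so it eventually arrives. Mission $\varphi_2$ has deadline $k+12$, since at most eleven further moves take the UAV out of the forbidden band.

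Mission $\varphi_3$ has no deadline. The vehicle parks at $x=3n$ and then passes forever. The UAV must cross the middle third in one turn, which requires $f(0)\ge n$, and $n$ is arbitrary.

Thus the question is which long reactions can be spread over many rounds, and which can wait for a long stimulus. With several counters and a temporal goal, the environment can interrupt and interleave these activities.

## VI. Analysis

**Theorem VI.1 (Deadline Control).** *For an instance $\mathcal E$ as in Definition IV.1, the following are equivalent.*

1. *$\mathcal E$ has a solution of gain $K$ for some $K$.*
2. *$\mathcal E$ is deadline controllable.*
3. *There is a deadline $f$ such that, for every $n$, $\mathcal E$ has an $f$-solution against range $n$.*

*Deciding these properties is 2EXPTIME-complete. When they hold, $K$ and a controller are computable. When they fail, there is $\varepsilon>0$ such that every solution of gain $K$ against range $n$ has $K=\Omega(n^\varepsilon)$.*

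**Theorem VI.2 (Speed Control).** *An instance as in Definition IV.1 is speed controllable if and only if there is $K$ such that, for every $k$, it has a solution with constant deadline $K(k+1)$ against speed $k$. Deciding this is 2EXPTIME-complete. When it holds, $K$ and the controllers are computable.*

We first replace arithmetic by tokens, and then replace tokens by a finite game.

### A. Token Games

**Definition VI.1 (Token Game).** A token game has a finite set of states with priorities, an initial state, finite sets $V$ of *types* and $W$ of *colours*, and a map $\pi:W\to V$. Colour $w$ is *over* type $\pi(w)$.

In state $q$ the environment has a finite nonempty set of moves $A(q)$. Each move $a$ permits a set of types $P(a)$. The controller has a finite nonempty set of answers $B(q,a)$. Each answer $b$ permits a set of colours $S(b)$, with $P(a)\subseteq\pi(S(b))$. The next state is determined by $(q,a,b)$.

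Put $m_0=0$ and $c_0=0$. In round $t\ge1$:

- the environment picks $a$ and *masses* $m_t\in\mathbb N^V$ supported in $P(a)$;
- the controller picks $b$ and a *colouring* $c_t\in\mathbb N^W$ supported in $S(b)$, with $\sum_{\pi(w)=v}c_t(w)=m_t(v)$ for every $v$.

An $f$-solution ensures the parity condition and $|c_t-c_{t-1}|\le f(|m_t-m_{t-1}|)$. Speed bounds $|m_t-m_{t-1}|$, and range bounds $|m_t|$.

**Lemma VI.1 (Reduction).** *From $\mathcal E$ one can compute, in doubly exponential time, a constant $L\ge1$ and a token game $\mathcal T$ with at most exponentially many types, colours and priorities, such that the following holds. Let $f^+(k)=L(1+k+f(L(k+1)))$.*

*If either of $\mathcal E$ and $\mathcal T$ has an $f$-solution, the other has an $f^+$-solution. If either has an $f$-solution against range (resp. speed) $L(n+1)$, the other has an $f^+$-solution against range (resp. speed) $n$. The translations are effective.*

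From now on, let $d=|V|$.

### B. The Cut Game

In the finite game, the environment announces only the order of the masses. The controller may *grant* a prefix of this order, conceding that its types are much heavier than the rest. For each type, the controller is gradually moving tokens from an *old* colour to a *new* one.

A granted prefix gives the environment two powers. It can make a burst too short to pay for recolouring the prefix. It can also insist that the gradual recolouring of the prefix is still unfinished.

**Definition VI.2 (Cut Game).** A position consists of:

- a state $q$ of $\mathcal T$;
- a list $\sigma$ of distinct types, whose prefixes, viewed as sets, are its *cuts*;
- a set of *granted* cuts, which contains $\emptyset$; the other cuts are *pending*;
- a pair of colours $(\mathit{old}(v),\mathit{new}(v))$ over each listed type $v$.

Play starts in the initial state of $\mathcal T$ with the empty list. A round has three steps.

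1. The environment picks $a\in A(q)$ and a new list $\sigma'$ of types in $P(a)$. It also picks granted cuts $H\subseteq J$ of $\sigma$ such that $J$ is a cut of $\sigma'$.
2. The controller picks $b\in B(q,a)$, which determines the next state, and a colour $w$ over each type of $\sigma'$ outside $H$.
   - A type in $H$ is *held* and keeps its pair.
   - A type $v\in J\setminus H$ is *shifted* and gets the pair $(\mathit{new}(v),w)$.
   - A listed type outside $J$ is *released* and gets the pair $(w,w)$.

   All colours in the resulting pairs must belong to $S(b)$.
3. The controller chooses which cuts of $\sigma'$ are granted. It must include **(G1)** every cut of $\sigma'$ that was granted in the preceding position, and **(G2)** every cut of $\sigma'$ that contains $J$.

A player who cannot move loses. A round *presses* a cut $I$ if $I$ is pending both before and after the round and $H\subsetneq I$.

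Let $\psi_c$ say that no set is both pending from some point on and pressed infinitely often. Let $\psi_e$ say that $H=\emptyset$ infinitely often. The controller wins an infinite play if
$$\psi_c\wedge(\psi_e\rightarrow\text{parity}).$$

The objective has the same shape as the RTC objective of [1]. Here it obliges the controller to concede persistent differences in size, and the environment to let recolouring finish.

**Lemma VI.2 (Soundness).** *If the controller wins the cut game, then $\mathcal T$ has a computable solution of computable gain.*

**Lemma VI.3 (Completeness).** *If the environment wins the cut game, then for every deadline $f$ there is $n$ such that $\mathcal T$ has no $f$-solution against range $n$. For gain $K$ one can take $n=O(K^{2^d})$, with a constant depending on $\mathcal T$.*

An environment of bounded speed cannot create or remove a large mass in one round. This calls for a variant of the game.

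**Definition VI.3 (Slow Cut Game).** Modify the cut game as follows.

- Rule (G2) is dropped.
- Each unlisted type is either *cleared* or *pending*. Initially all types are cleared.
- In step 3 the controller chooses which unlisted types are cleared. A cleared type that remains unlisted must remain cleared.
- The environment may pick $a$ only if all types outside $P(a)$ are cleared.
- Condition $\psi_c$ also requires that no type is pending from some point on.

**Lemma VI.4 (Bounded Speed).** *If the controller wins the slow cut game, one can compute $K$ and, for every $k$, a solution of $\mathcal T$ with constant deadline $K(k+1)$ against speed $k$. If the environment wins, then for no $f$ does $\mathcal T$ have an $f$-solution against speed $d$.*

### C. Solving the Deadline Problems

*Proof of Theorems VI.1 and VI.2.* Both cut games have at most doubly exponentially many positions and moves. We first express their objectives as Streett conditions.

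A list has at most one cut of each size. Hence $\psi_c$ is given by one pair for each $j\le d$: if a cut of size $j$ is pressed infinitely often, then infinitely many rounds have no cut of size $j$ that is pending both before and after them. The slow game needs one further pair per type.

For $\psi_e\rightarrow\text{parity}$, record the largest priority since the last round with $H=\emptyset$. Emit it at the next such round, and emit $0$ in all other rounds. This is a parity condition, and so a Streett condition with exponentially many pairs. Both games are therefore determined with finite memory and solvable in doubly exponential time.

In Theorem VI.1, the implications $1\Rightarrow2\Rightarrow3$ are immediate. If the controller wins the cut game, Lemmas VI.1 and VI.2 give 1. If the environment wins, Lemmas VI.1 and VI.3 refute 3. In that case, gain $K$ in $\mathcal E$ translates to gain $O(K)$ in $\mathcal T$, so a solution of gain $K$ against range $n$ requires $n=O(K^{2^d})$. This gives $\varepsilon=2^{-d}$.

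If the controller wins the slow game, Lemmas VI.1 and VI.4 give constant deadlines $O(k+1)$ against speed $k$. Otherwise they exclude every constant deadline against speed $L(d+1)$.

For hardness, take a Boolean LTL specification. Replace its inputs by atoms $x_i\ge1$ and its outputs by atoms $y_j\ge1$, and use no discrete actions. If the specification is realizable, a controller keeping $y\in\{0,1\}^r$ meets the constant deadline $r$. Otherwise there is no solution, even against speed $p$. ∎

**Corollary VI.1.** *Let $\psi(x,y)$ be a Boolean combination of atoms. It is decidable whether $\psi$ can be maintained, starting from zero, with a bounded number of unit changes to $y$ per round, when $x$ undergoes at most one unit change per round.*

*Proof.* This is equivalent to $\Box\psi$, with no discrete actions, having a solution of finite gain. Such a solution has a constant deadline against speed $1$. Conversely, treat a burst of length $k$ as $\max(k,1)$ rounds of speed $1$ and concatenate the answers. ∎

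### D. Limits of Decidability

The next result shows why neither side's burst bound is fixed in Definition IV.3, and why atoms are evaluated only at completion.

**Theorem VI.3.** *The following are undecidable.*

1. *The existence of an $f$-solution, for any fixed deadline with $f(1)\ge1$.*
2. *The existence of a solution with a constant deadline against speed $k$, for any fixed $k\ge1$.*
3. *Deadline and speed controllability, if the trace also records the atoms true when the environment yields.*

*Proof.* We reduce from non-halting of a deterministic two-counter machine started at zero [6]. Use one discrete action for each machine transition. One side *announces* a transition in each round. An announcement is *correct* if it is the round's only discrete action, continues from the preceding transition (or from the initial state), and has its guard satisfied by the simulated counters. This is expressible in LTL.

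For 1, the environment announces and $y$ holds the counters. As long as announcements are correct, the goal forbids halting and requires $y$ to change by the announced effect modulo $2f(1)+1$. If the environment only announces, the deadline forces the change to be exact.

For 2, the controller announces and $x$ holds the counters. Assume that $x$ changes, modulo $2k+1$, by the effect announced in the preceding round, and by zero in the first round. Speed $k$ makes such a change exact. As long as the assumption holds, the goal requires correct, non-halting announcements.

For 3, the environment announces. Assume that announcements are correct and that $x$ equals $y$ plus the announced effect whenever the environment yields. As long as this holds, the goal forbids halting and requires $y=x$ at completion. The environment can comply at speed $2$.

In each case, if the machine runs forever, the controller wins with at most one action per round. If it halts, the faithful environment defeats every admissible controller. ∎

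In particular, although Theorem VI.1 computes a sufficient gain, the least sufficient gain is not computable.

## VII. Concluding Remarks and Future Directions

For free counters observed at completion, the assumption that the controller is fast enough can be checked automatically. The check has the same worst-case complexity class as LTL synthesis, and superlinear deadlines are never needed.

Our reduction uses the fact that every counter action can be undone. We leave open the case of irreversible actions, such as counters that can only increase. We also leave open amortised deadlines, under which the controller may save unused actions for later rounds.

### A. Related Works

RTC control was introduced for finite plants in [1]. Without deadlines, Definition IV.1 is essentially realizability of LTL modulo integer arithmetic, which Rodríguez and Sánchez proved decidable [7]. Their setting does not relate values at different instants, whereas a deadline does.

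Such relations quickly cause undecidability. Known decidable cases restrict the comparisons, the way variables interact across time, or the player who supplies data [8], [9], [10]. We allow both players to supply data and allow arbitrary linear atoms. Our only arithmetic relations across time are the bounds on bursts, and these are quantified. General methods for infinite-state synthesis [11], [12] handle richer dynamics but are necessarily incomplete.

Lipschitz-bounded synthesis has been studied for bounded-horizon specifications [13]. Asking for some sufficient speed resembles the unknown sampling rate problem for timed automata, which is undecidable [14]. Gain resembles the migration factor of online scheduling [15].

Two ideas in our proofs come from earlier work. Lemma VI.1 adapts the classical subdivision that makes a piecewise linear map simplicial [16]. The principle that a finite-memory strategy meets an eventual obligation within a bounded number of steps is used in the analysis of prompt LTL [17]. The cut game applies this principle to both players, on several time scales whose order changes during play.

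## VIII. Appendix

### A. Proof of Lemma VI.1

**Cells.** Let $D=p+r$. A *cell* of a finite set of linear forms is a nonempty set of real points obtained by fixing the sign ($-$, $0$ or $+$) of each form.

Let $F$ consist of the forms in the atoms and all coordinate forms. Choose a finite set $G$ of integer forms in $x$, including its coordinates, such that the projection of each $F$-cell to $\mathbb R^p$ is a union of $G$-cells. Each $(F\cup G)$-cell $w$ then projects onto a single $G$-cell $\pi(w)$.

Let $V$ be the set of $G$-cells other than $\{0\}$, and let $W$ be the set of $(F\cup G)$-cells over them. Call the remaining nonzero $(F\cup G)$-cells *vertical*.

Choose a rational *generator* $g_v\in v$ for each $v\in V$. For each nonzero $(F\cup G)$-cell $w$, choose a rational $g_w\in w$ that projects to $g_{\pi(w)}$, or to $0$ if $w$ is vertical. Fix a positive integer that is divisible by all moduli and exceeds the absolute values of all constants in the atoms. Scale all generators by a common positive factor so that their coordinates are multiples of this integer.

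**Coordinates.** Order cells by inclusion of their closures. Every $z\in\mathbb R^D$ has a unique expansion
$$z=\sum_w\lambda_w(z)\,g_w$$
with nonnegative coefficients supported on a chain of nonzero cells.

Indeed, for $z\ne0$ the top cell must be the cell $w$ containing $z$. Its closure is a pointed cone with $g_w$ in its relative interior. So exactly one $\lambda>0$ puts $z-\lambda g_w$ on the relative boundary, and we continue by induction on dimension.

A chain has at most $D$ cells, and their generators are linearly independent. Thus $\lambda$ is linear on each of finitely many closed cones covering $\mathbb R^D$, and is therefore Lipschitz. The same holds for the expansion $x=\sum_v\lambda_v(x)g_v$. Chains project to chains, so uniqueness gives
$$\lambda_v(x)=\sum_{\pi(w)=v}\lambda_w(x,y).\tag{1}$$

For an integer point $z$ we also have
$$\lambda_w(z)\ge1\ \Longrightarrow\ z\text{ and }z+g_w\text{ satisfy the same atoms.}\tag{2}$$
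For congruences this follows from the scaling. For an inequality with form $\ell$, the generators in the expansion of $z$ lie in the closure of one cell, so $\ell$ does not take opposite signs on them. Either $\ell(g_w)=0$, or $\ell(z)$ and $\ell(z+g_w)$ have the same sign and both exceed the atom's constant in absolute value.

**The game.** Call an integer point of $\mathbb R^p$ or $\mathbb R^D$ *small* if all its coefficients are at most $2D+1$.

Take the product of $E$ with a deterministic parity automaton for $\varphi$. The *summary* of an executable word from a product state consists of the state reached and the largest priority seen ($0$ for the empty word).

A state of $\mathcal T$ is a product state together with the largest priority of the last round, which is its priority. The moves are as follows.

- An environment move $a$ is a summary of a word over $U$ and a small $\xi\in\mathbb Z^p$. It permits $P(a)=\{v:\lambda_v(\xi)\ge2D\}$.
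- An answer $b$ is a summary of a subsequent word over $C$ and a small $\rho\in\mathbb Z^D$ that projects to $\xi$. It permits $S(b)=\{w\in W:\lambda_w(\rho)\ge1\}$.

The next state is obtained by applying both summaries and reading the atoms true at $\rho$. By (1), $P(a)\subseteq\pi(S(b))$.

**Decoding.** From a round of $\mathcal T$, define
$$x=\xi+\sum_vm(v)g_v,\qquad (x,y)=\rho+\sum_wc(w)g_w.$$
The two values of $x$ agree. The vectors $m$ and $c$ only increase coefficients that are already positive. Hence $\lambda_v(x)=\lambda_v(\xi)+m(v)$, and by (2), $(x,y)$ satisfies the same atoms as $\rho$.

The corresponding bursts consist of shortest words with the given summaries, followed by the fewest counter actions that reach these values.

**Encoding.** A burst determines its summary. Given $x$, put
$$m(v)=\max(0,\lfloor\lambda_v(x)\rfloor-2D),\qquad \xi=x-\sum_vm(v)g_v.$$
This is a legal environment move that decodes to $x$.

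Now take any legal environment move that decodes to $x$, and any $y$. Put $s_w=\max(0,\lfloor\lambda_w(x,y)\rfloor-1)$. At most $D$ coefficients are nonzero, so if $m(v)>0$, then (1) gives
$$\sum_{\pi(w)=v}s_w\ \ge\ \lambda_v(x)-2D\ \ge\ m(v).$$
We can therefore choose a colouring $c$ of $m$ with $c(w)\le s_w$. Put
$$\rho=(x,y)-\sum_{w\in W}c(w)g_w-\sum_{w\text{ vertical}}s_wg_w.$$

This point projects to $\xi$. Its coefficients over $v$ sum to $\lambda_v(\xi)$, and its vertical coefficients are below $2$, so it is small. Every coefficient that was reduced is still at least $1$. Thus the answer is legal, and by (2), $\rho$ satisfies the same atoms as $(x,y)$. In particular, $B(q,a)$ is never empty.

**Transfer.** To use a solution of one game in the other, translate each environment move into the first game and translate the answer back. The two plays have the same summaries and atoms, and hence the same winner.

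Write $\Delta$ for the change during a round. In every translation, $m$ is within a constant of $\lambda(x)$, and $c$ is within a constant of $\lambda(x,y)$ restricted to $W$. Since $\lambda$ is Lipschitz, encoding gives
$$|m|=O(1+|x|),\quad |\Delta m|=O(1+|\alpha|),\quad |\Delta c|=O(1+|\alpha|+|\beta|).$$
There are finitely many small points and summaries, so decoding gives
$$|x|=O(1+|m|),\quad |\alpha|=O(1+|\Delta m|),\quad |\beta|=O(1+|\Delta c|).$$
All constants are computable, and any $L$ above them yields the claimed transfers.

**Size.** There are at most $3^{|F|}$ cells of $F$. The closure of each has at most $2^{|F|}$ extreme rays, with generators of polynomial bit size. The projection of the cell is the relative interior of the cone spanned by the projected rays. The span and each facet of that cone are determined by at most $p$ rays. So exponentially many forms of polynomial bit size suffice for $G$.

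An arrangement of $h$ hyperplanes in $\mathbb R^D$ has $h^{O(D)}$ cells, which can be enumerated by linear programming. Hence $V$ and $W$ have at most exponential size, and the scaled generators have at most exponential bit size. The small points, product states and summaries are at most doubly exponential in number and can be enumerated within that time. ∎

In the remaining proofs we fix a finite-memory winning strategy for the winner of the relevant cut game. A *configuration* is a position together with a memory state, and $N$ is the number of configurations. If a configuration repeats in a play consistent with the strategy, then repeating the intervening segment forever gives another consistent play. *Time $t$* means the end of round $t$.

### B. Proof of Lemma VI.2

Put $\Lambda=6(N+2)$. Given the environment's moves $(a_t,m_t)$ in $\mathcal T$, define
$$\delta_t=1+|m_t-m_{t-1}|,\qquad T_t=\delta_1+\dots+\delta_t.$$
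Between two times, each mass changes by at most the change in the clock $T$. Let $e_t$ be twice the largest power of two that divides some integer in $(T_{t-1},T_t]$. Then $e_t>\delta_t$.

Let $\sigma_t$ list the types of positive mass in decreasing order of $m_t$, with ties broken in a fixed way. A cut $I$ is *wide* at time $t$ if it is empty or
$$\min_{v\in I}m_t(v)>3\max_{v\notin I}m_t(v),$$
where an empty maximum is $0$. The whole list is wide.

Let $\Gamma_t(\theta)$ be the largest wide cut all of whose types have mass above $\theta$. Then
$$v\notin\Gamma_t(\theta)\ \Longrightarrow\ m_t(v)\le3^d\theta.\tag{3}$$
Indeed, the next larger wide cut, if there is one, contains a type of mass at most $\theta$. Consecutive masses between these two cuts differ by a factor of at most $3$.

In round $t$, we feed the winning strategy the move $a_t,\sigma_t$ with
$$J_t=\Gamma_{t-1}(\Lambda\delta_t),\qquad H_t=\Gamma_{t-1}(\Lambda e_t).$$

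**These moves are legal.** We have $H_t\subseteq J_t$. If $J_t\ne\emptyset$, let $\mu>\Lambda\delta_t$ be its least mass at time $t-1$. Since $\mu-\delta_t>\mu/3+\delta_t$, the set $J_t$ is also a cut of $\sigma_t$. It remains to show, by induction on $t$, that every wide cut at time $t$ is granted.

Suppose the play is legal through round $t$, and $I$ is wide and pending at time $t$. Let $s\ge1$ be least such that $I$ is pending at all times in $[s,t]$. By (G1), $I$ is not a cut of $\sigma_{s-1}$. By (G2), $I\subsetneq J_i$ for $s\le i\le t$.

All types of $I$ therefore occur in $\sigma_{s-1}$, and some $v\notin I$ precedes some $u\in I$ there. Put $\mu=m_{s-1}(u)$. Then $m_{s-1}(v)\ge\mu>\Lambda$.

If $T_t-T_{s-1}\le\mu/2$, then $m_t(u)\le3\mu/2\le3m_t(v)$, contradicting wideness. So rounds $s,\dots,t$ cover the clock interval $(T_{s-1},T_{s-1}+\mu/2]$.

Choose a power of two $\eta$ with
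$$\frac{3\mu}{2\Lambda}\le\eta<\frac{3\mu}{\Lambda}.$$
The interval contains at least $\Lambda/6=N+2$ multiples of $\eta$. If round $i$ covers one of them, then $m_{i-1}(u)\le3\mu/2\le\Lambda\eta$. This has two consequences.

- Since $u\in J_i$, we have $\delta_i<\eta$. So distinct multiples lie in distinct rounds.
- Since $e_i\ge\eta$, we have $u\notin H_i$. If $i>s$, both $H_i$ and $I$ are cuts of $\sigma_{i-1}$, so round $i$ presses $I$.

Thus $I$ is pressed at least $N+1$ times while it stays pending. Two of these rounds end in the same configuration. Repeating the segment between them violates $\psi_c$, a contradiction.

**The parity condition holds.** All masses at time $t-1$ are at most $T_{t-1}$. Whenever $(T_{t-1},T_t]$ contains a power of two, we have $e_t>T_{t-1}$, and so $H_t=\emptyset$. Hence $\psi_e$ holds, and the winning strategy ensures parity.

**The gain is finite.** In $\mathcal T$, play the answer $b_t$ chosen by the strategy. Keep the tokens of each listed type in an old and a new pile, coloured according to its pair. Put $\kappa=2\cdot3^d\Lambda+1$. In round $t$, do the following in order.

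1. For $v\notin J_t$, discard its tokens and put $m_t(v)$ tokens on its new pile.
2. For shifted $v$, move all remaining old tokens to the new pile. That pile becomes the old pile, and the new pile starts empty.
3. For $v\in J_t$, reach mass $m_t(v)$ by adding tokens to the new pile or removing tokens from either pile. Then move $\kappa\delta_t$ old tokens to the new pile, or all of them if there are fewer.

The resulting colouring is legal. By (3), step 1 changes it by at most $\kappa\delta_t$ per type. Step 3 changes it by at most $(2\kappa+1)\delta_t$ per type.

For step 2, let $s<t$ be the last earlier round in which $v$ was shifted or released, and put $\tau=T_t-T_{s-1}$. Rounds $s$ and $t$ cover distinct multiples of $\min(e_s,e_t)/2$, so $\min(e_s,e_t)\le2\tau$. By (3),
$$m_{s-1}(v)\le3^d\Lambda e_s,\qquad m_{t-1}(v)\le3^d\Lambda e_t.$$
Both masses are within $\tau$ of $m_s(v)$, so $m_s(v)\le\kappa\tau$. After step 3 of rounds $s,\dots,t-1$, the old pile therefore holds at most
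$$\kappa\tau-\kappa(T_{t-1}-T_{s-1})=\kappa\delta_t$$
tokens. Step 2 thus changes the colouring by at most $2\kappa\delta_t$ per type. Altogether $|c_t-c_{t-1}|\le5d\kappa\,\delta_t$, so the gain is $5d\kappa$. ∎

### C. Proof of Lemma VI.3

Given $f$, define $M_{d+1}=1$ and, for $k=d,\dots,1$,
$$M_k=4|W|\,N(d+1)\,M_{k+1}\bigl(1+f(dM_{k+1})\bigr).$$
Put $n=dM_1$. For gain $K$ we have $M_k=O(KM_{k+1}^2)$, so $n=O(K^{2^d})$.

Suppose $\mathcal T$ has an $f$-solution against range $n$. We build a play of $\mathcal T$ consistent with this solution, together with a play of the cut game consistent with the environment's winning strategy.

**The two plays.** In round $t$, the strategy supplies $a_t,\sigma_t,H_t,J_t$. The *target* of the $j$-th type of $\sigma_t$ is $M_j$, and the target of an unlisted type is $0$. Set each mass outside $J_t$ to its target. Move each mass in $J_t$ one unit towards its target, unless it is already there. Together with $a_t$, this is a legal move of $\mathcal T$ within range $n$.

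Let $(b_t,c_t)$ be the solution's answer. In the cut game, answer $b_t$. Whenever a colour over $v$ must be chosen, take one in $S(b_t)$ with the most tokens in $c_t$. Grant exactly the *separated* cuts, namely the cuts $I$ with
$$m_t(u)\ge M_{|I|}\ \ (u\in I),\qquad m_t(u)\le M_{|I|+1}\ \ (u\notin I).\tag{4}$$

The targets satisfy (4) for every cut of $\sigma_t$. So moving towards the targets preserves each inequality that holds, and reduces each violation by at least one. This gives (G1). It also gives (G2), because $J_t$ remains separated and all other types are on target.

**The colours are legal.** Assume the cut play is legal through round $t-1$. Let $w$ belong to the pair of $v$ after round $t$, having been chosen in round $s$. If $s=t$, then $w\in S(b_t)$ by choice. Let $s<t$. It suffices to show that $c_t(w)>0$.

In rounds $s+1,\dots,t$, the type $v$ always lies in $J_i$ and is shifted at most once. Put $\mu=m_s(v)$. Since $J_{s+1}$ is separated at time $s$, we have $\mu\ge M_d$.

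Let $k$ be least with $M_k\le2\mu$, and put $M=M_{k+1}$ and $R=N(d+1)M$. Then
$$c_s(w)\ \ge\ \mu/|W|\ \ge\ 2R\,(1+f(dM)).\tag{5}$$
For $s\le i\le\min(t,s+2R)$ we have $m_i(v)\le\mu+2R\le2\mu$. By the choice of $k$:

> $(\ast)$ At these times, every separated cut containing $v$ has size at least $k$, and all masses outside it are at most $M$.

*Claim: $t\le s+2R$.* Suppose not. Then the legal rounds $s+1,\dots,s+2R$ contain a stretch of $R$ consecutive rounds in which $v$ is held.

Suppose round $i$ of this stretch presses a cut $I$, and apply $(\ast)$ to $H_i$ at time $i-1$. The types of $H_i$ already satisfy their inequalities (4) for $I$. Every other type has mass at most $M$, and $M_{|I|}\le M$, so it violates its inequality by at most $M$. Therefore:

> $(\ast\ast)$ A cut pressed in round $i$ of the stretch cannot be pending at all times $i,\dots,i+M-1$.

Sample the stretch every $M$ rounds, including both ends. Among these $N(d+1)+1$ samples, some configuration occurs at $d+2$ times $t_0<\dots<t_{d+1}$.

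For each $j\ge1$, repeat the segment from $t_0$ to $t_j$ forever. Since $v$ is held throughout, the resulting play violates $\psi_e$. The environment wins it, so it violates $\psi_c$. Hence some cut $I_j$ is pending throughout $[t_0,t_j]$ and is pressed in that segment.

For $j\le d$, $(\ast\ast)$ shows that $I_j$ is not pending throughout $[t_0,t_{j+1}]$. So $I_1,\dots,I_{d+1}$ are distinct nonempty cuts of $\sigma_{t_0}$. There are at most $d$ such cuts, and this contradiction proves the claim.

Now apply $(\ast)$ to $J_i$ at time $i-1$, for $s<i\le t$. Masses in $J_i$ change by at most one. All other masses, and their targets, are at most $M$. Hence $|m_i-m_{i-1}|\le dM$, and
$$|c_t-c_s|\le2R\,f(dM).$$
By (5), $c_t(w)>0$, as required.

**Conclusion.** Both plays are legal and infinite. A set that remains a cut for $M_1$ rounds becomes separated, so the cut play satisfies $\psi_c$. Since the environment wins this play, parity fails. The play of $\mathcal T$ has the same states, which contradicts the choice of a solution. ∎

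### D. Proof of Lemma VI.4

**The controller wins.** Fix a speed $k$. Follow Appendix B with $\delta_t=\delta=k+1$ in every round, and put $\theta_0=\Lambda\delta$. List only the types of mass above $\theta_0$. Call a nonempty cut wide if its least mass exceeds both $3\theta_0$ and three times every mass outside it.

Property (3) still holds for $\theta\ge\theta_0$, which covers all its uses. The only new case is that no larger wide cut exists although listed types remain. Then the last listed mass is at most $3\theta_0$, and the remaining consecutive masses again differ by a factor of at most $3$. Also, $J_t$ is still a cut of $\sigma_t$, since its masses stay above $\theta_0$.

The proof that wide cuts are granted used (G2) in two places: to find $u$ and $\mu$, and to obtain $\delta_i<\eta$. We replace these as follows. Since $I$ is not a cut of $\sigma_{s-1}$, one of two cases applies.

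- Some $u\in I$ is unlisted at time $s-1$. Put $\mu=\theta_0$.
- Some $v\notin I$ precedes some $u\in I$ in $\sigma_{s-1}$. Put $\mu=m_{s-1}(u)$.

In both cases $m_{s-1}(u)\le\mu$, and $I$ cannot be wide until the clock has advanced by more than $\mu/2$. Moreover $\mu\ge\Lambda\delta$, so $\eta>\delta$. The count of presses then applies unchanged.

We must also check that every $v\notin P(a_t)$ is cleared at time $t-1$. Since $m_t(v)=0$, the type has been unlisted at the preceding $\Lambda$ times, or since the start. If it is not cleared, it has therefore been pending at $\Lambda>N$ consecutive times. A configuration repeats among them, and repeating that segment violates $\psi_c$.

Finally, unlisted types may now have tokens. In step 1 of the recolouring, give these tokens any permitted colour, which exists because $P(a_t)\subseteq\pi(S(b_t))$. The arguments for parity and cost are unchanged, and give the constant deadline $5d\kappa(k+1)$.

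**The environment wins.** Suppose there is an $f$-solution against speed $d$. Follow Appendix C, but move *every* mass only one unit towards its target. Clear exactly the unlisted types of mass zero, which obeys the rule for clearing.

The environment now has speed at most $d$. Its moves in $\mathcal T$ are legal, because a type outside $P(a_t)$ was cleared and remains unlisted, so it keeps mass zero. Rule (G1), inequality (5), and statements $(\ast)$ and $(\ast\ast)$ hold as before.

In the claim, a repeated segment might now violate $\psi_c$ through a type that is pending throughout $[t_0,t_j]$. Such a type is unlisted, so it lies outside $H_{t_0+1}$. By $(\ast)$, its mass at time $t_0$ is at most $M$. It would then be cleared by time $t_0+M\le t_1$, so this case cannot occur.

The claim and the legality of the colours follow as before. A type that stays unlisted for $M_1$ rounds is cleared, so the infinite cut play again satisfies $\psi_c$. Hence parity fails, a contradiction. ∎
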